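# The critical attenuation level of the upwind scheme for Hamilton–Jacobi–Isaacs equations with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal attenuation level $\gamma^*$ of a nonlinear $\mathcal H_\infty$ problem is often computed by bisection on a discretized Hamilton–Jacobi–Isaacs (HJI) equation. We show that, for the monotone upwind scheme and undiscounted deterministic problems, the result need not tend to $\gamma^*$ as the mesh size $\delta$ tends to zero. Consider the full grid in dimension $d\ge2$, a disturbance matrix of rank $d$, and a compact convex control set with the origin in its interior. Under regularity and growth conditions on the data, the limit is $\max\{\gamma^*,\gamma_{\rm lat}\}$, where $\gamma_{\rm lat}$ depends only on the linearization at the origin. This constant strictly exceeds the Riccati level of the linearization whenever the disturbance dominates the control at that level. Relaxing the discrete inequality by $\eta$, with $\delta^2\ll\eta\ll1$, restores convergence. For a family of damped oscillators the unrelaxed level is too large by an unbounded factor on every mesh.

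## 1. Introduction

Dynamic programming reduces robust feedback design to a Hamilton–Jacobi–Isaacs equation. The equation contains a parameter $\gamma$, the admissible $\mathcal L_2$-gain from the disturbance to the cost. Nonnegative viscosity supersolutions exist above an optimal level $\gamma^*$ and not below it [4, 14]. For linear systems, $\gamma^*$ is found by bisection with an exact algebraic test [7, 15]. For nonlinear systems, the test is whether a discretized equation can be solved. Kundu and Kunisch [11] proceed in this way in the presence of hard control constraints, combining bilevel policy iteration, an upwind scheme and bisection.

Upwind schemes are monotone and consistent [1, 12], so their solutions converge once uniform bounds and a comparison principle are available [5]. This theory presupposes that discrete solutions exist, which is exactly what the bisection tests. The closest earlier work concerns the $\mathcal H_\infty$ norm of a system without control. James and Yuliar [10] approximate it by finite differences for the dissipation inequality. Camilli [8] uses an ergodic characterization to prove that, for a class of nonlinear systems, the norms of discrete-time approximations converge to it. The equilibrium is also known to cause numerical difficulties for Zubov's equation [9], and a limiting lattice problem near an equilibrium appears in [16] for discounted dynamic programming.

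In this article we ask to which number the bisection on the upwind scheme converges under mesh refinement. For $\dot y=-y+w$ with state cost $y^2$, the true level is $1$. The upwind level is $3/\sqrt8$ on every mesh. Under Assumption 1 below, whose main restriction is that the disturbance acts in all state directions, we prove the following.

- For $d\ge2$, the levels on the full grid converge to $\max\{\gamma^*,\gamma_{\rm lat}\}$, and suitably relaxed levels converge to $\gamma^*$ (Theorem 3.1). Neither smoothness of the value function nor convexity of the Hamiltonian is assumed.
- If the disturbance dominates the control at the Riccati level $\gamma_{\rm lin}$ of the linearization, then $\gamma_{\rm lat}>\gamma_{\rm lin}$. The obstruction involves a fixed number of nodes around the origin, so no outer boundary condition removes it (Theorem 4.1).
- If the control dominates at a level $\gamma$, then $\gamma_{\rm lat}\le\gamma$ (Theorem 4.2). This yields a dichotomy for matched disturbances (Theorem 4.3).

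To our knowledge, neither the limit formula nor the strict gap has appeared before.

Section 2 introduces the problem and the scheme. Section 3 identifies the limit, and Section 4 compares $\gamma_{\rm lat}$ with $\gamma_{\rm lin}$. Section 5 contains two explicit examples.

## 2. Nonlinear $\mathcal H_\infty$ control and the upwind scheme

We consider the dynamics $\dot y=b(y,u,w)$ and the running cost $L_\gamma$ given by
$$b(x,u,w)=f(x)+g(x)u+h(x)w,\qquad L_\gamma(x,u,w)=\ell(x)+\|u\|_R^2-\gamma^2\|w\|_P^2 .$$
Here $x\in\mathbb R^d$, $u\in U\subset\mathbb R^m$ and $w\in\mathbb R^q$. The matrices $R,P$ are positive definite, and $\|u\|_R^2=u^\top Ru$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption 1.**

1. $f$ is Lipschitz on $\mathbb R^d$, and $f(x)=Ax+o(|x|)$ as $x\to0$.
2. $\ell(x)\ge c|x|^2$, $|\ell(x)-\ell(y)|\le C(|x|+|y|)|x-y|$, and $\ell(x)=x^\top Qx+o(|x|^2)$ as $x\to0$, with $Q$ symmetric.
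3. $g$ and $h$ are Lipschitz and constant outside a ball, and $h(x)$ has rank $d$ for all $x$.
4. $U$ is compact and convex, with $0$ in its interior.

Assumption 1 is in force in Sections 2–4. The case $g=0$ is allowed.

The *linearized problem* has the data $Ax$, $g_0=g(0)$, $h_0=h(0)$, $x^\top Qx$ and $U=\mathbb R^m$. The Hamiltonians of the two problems are
$$H_\gamma(x,p)=\min_{u\in U}\max_w\{p\cdot b+L_\gamma\},\qquad H^{\rm lin}_\gamma(x,p)=p\cdot Ax+x^\top Qx+\tfrac14p^\top S_\gamma p,$$
where
$$S_\gamma=\gamma^{-2}h_0P^{-1}h_0^\top-g_0R^{-1}g_0^\top .$$
We say that the disturbance dominates if $S_\gamma>0$, and that the control dominates if $S_\gamma<0$.

**Definition 1.** A *storage function* at level $\gamma$ is a lower semicontinuous function $W:\mathbb R^d\to[0,\infty)$ such that $W(0)=0$ and, for every $x$,
$$H_\gamma(x,p)\le0\quad\text{for all }p\in\partial^-W(x).\tag{2.1}$$
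Here $\partial^-$ is the viscosity subdifferential. The level $\gamma^*$ is the infimum of the $\gamma>0$ for which a storage function exists, with $\inf\emptyset=\infty$.

This is the usual viscosity formulation of the optimal level [4, 14]. We also let $\gamma_{\rm lin}$ be the infimum of the $\gamma$ for which
$$A^\top\Pi+\Pi A+Q+\Pi S_\gamma\Pi<0\tag{2.2}$$
has a solution $\Pi>0$. We have $\gamma_{\rm lin}>0$, because for small $\gamma$ the left side is at least $Q-A^\top S_\gamma^{-1}A>0$.

On the grid $\delta\mathbb Z^d$, the upwind approximation of $b\cdot\nabla V$ is
$$\mathcal A^\delta_bV(x)=\frac1\delta\sum_{k=1}^d\Big(b_k^+\big(V(x+\delta e_k)-V(x)\big)+b_k^-\big(V(x-\delta e_k)-V(x)\big)\Big),$$
with $b_k^\pm=\max\{\pm b_k,0\}$. It is monotone: if $V-\phi$ is no larger at $x$ than at the neighbors of $x$, then $\mathcal A_b^\delta V(x)\ge\mathcal A_b^\delta\phi(x)$. We write $\mathcal A_b=\mathcal A_b^1$. The scheme reads
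$$\min_{u\in U}\max_w\big\{\mathcal A^\delta_{b(x,u,w)}V(x)+L_\gamma(x,u,w)\big\}=0\quad(x\ne0),\qquad V(0)=0.\tag{2.3}$$
This is the stationary, undiscounted, monotone form of the scheme in [11]. Where both one-sided differences are compatible with the sign of the resulting drift, the disturbance takes the one that gives the larger value.

**Definition 2.** A grid function $V$ satisfies the *discrete inequality* at the node $x$, at level $\gamma$ and with slack $\eta$, if there is $u\in U$ such that
$$\mathcal A^\delta_{b(x,u,w)}V(x)+L_\gamma(x,u,w)\le\eta\quad\text{for all }w.\tag{2.4}$$
It is a *discrete storage function* if this holds at all nodes $x\neq0$, and if $V\ge0$ and $V(0)=0$. The infimum of the levels for which one exists is $\gamma^{\delta,\eta}$. The slack is zero unless specified, and $\gamma^\delta=\gamma^{\delta,0}$.

**Remark 1.** A discrete storage function exists if and only if (2.3) has a nonnegative solution. Indeed, by monotonicity and continuity, the pointwise infimum $V$ of all discrete storage functions is again one. Taking $w=0$ in (2.4) shows that $V(x)>0$ for $x\ne0$. If the left side of (2.3) were negative at $x$, we could lower $V(x)$. Hence $V$ solves (2.3). Thus $\gamma^\delta$ is the result of bisection with an exact solver.

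**Definition 3.** The *lattice level* $\gamma_{\rm lat}$ is the infimum of the $\gamma$ for which the linearized problem on $\mathbb Z^d$ has a discrete storage function $v$ with $v(z)\le C|z|^2$ for some $C$.

The linearized scheme is scale invariant. A function $v$ satisfies (2.4) at $z\in\mathbb Z^d$ with control $u$ and slack $\eta$ if and only if $\delta^2v(\cdot/\delta)$ does so at $\delta z$ with control $\delta u$ and slack $\delta^2\eta$.

## 3. The limit of the discrete attenuation level

**Theorem 3.1.** *Let Assumption 1 hold and let $d\ge2$. The following limits hold in $[0,\infty]$.*

*(a) $\displaystyle\lim_{\delta\to0}\gamma^\delta=\max\{\gamma^*,\gamma_{\rm lat}\}$.*

*(b) If $\eta(\delta)\to0$ and $\eta(\delta)/\delta^2\to\infty$, then $\displaystyle\lim_{\delta\to0}\gamma^{\delta,\eta(\delta)}=\gamma^*$.*

The proof uses five lemmas. The first treats (2.1) and (2.4) together, with $F(b)=p\cdot b$ or $F(b)=\mathcal A_b^\delta V(x)$.

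**Lemma 1.** *Let $F:\mathbb R^d\to\mathbb R$, $x\in\mathbb R^d$ and $u\in\mathbb R^m$. Suppose that $F(b)+L_\gamma\le\eta$ for all $w$, with either the original or the linearized data.*

*(a) For $\theta\ge1$ and all $w$,*
$$\theta F(b)+L_{\theta\gamma}\le\theta\eta-(\theta-1)\big(\ell(x)+\|u\|_R^2+\gamma^2\|w\|_P^2\big).$$

*(b) For $\theta>1$ there is $r>0$, independent of $F,u,\eta$, such that if $|x|\le r$, then $\theta F(b)+L_{\theta\gamma}\le\theta\eta$ for all $w$ with the other set of data.*

*Proof.* Part (a) follows on multiplying the hypothesis by $\theta$.

For (b), let $w'$ be a disturbance for the second set of data. Since $h$ has rank $d$, the first set produces the same velocity with some $w$ satisfying $|w-w'|\le o(1)(|x|+|u|+|w'|)$ as $x\to0$. The two running costs then differ by $o(1)(|x|^2+|u|^2+|w|^2)$. The last term in (a) absorbs this difference. ∎

We call $Z$ *$K$-semiconcave* if $Z-K|x|^2$ is concave. *Homogeneous* means positively homogeneous of degree two. If $Z\ge0$ is $K$-semiconcave and $Z(0)=0$, then every supergradient $p$ at $x$ satisfies
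$$|p|^2\le4KZ(x)\le4K^2|x|^2.\tag{3.1}$$
The first inequality follows from $0\le Z(x-p/2K)\le Z(x)-|p|^2/4K$. It shows that the supergradient at the origin is zero, which gives the second.

The next lemma trades a small increase of the gain for regularity, in the spirit of [13]. It uses the standard inf-convolution [4].

**Lemma 2.** *Let $\theta>1$. Parts (a) and (b) hold for both the original and the linearized problem.*

*(a) If $W$ is a storage function at level $\gamma$, there is a semiconcave storage function $Z\le\theta W$ at level $\theta\gamma$. It is homogeneous if $W$ is.*

*(b) Let $Z$ be a semiconcave storage function at level $\gamma$. Then $Z\ge c|x|^2$, and $\theta Z$ satisfies (2.4) at level $\theta\gamma$ with slack $C\delta^2-c|x|^2$. In particular, it does so with zero slack for $|x|>M\delta$. The constants $c,C,M$ do not depend on $\delta$.*

*(c) Let $Z$ be as in (b), for the original problem. Then $\Phi(x)=\liminf_{r\to0}r^{-2}Z(rx)$ is a homogeneous semiconcave storage function at level $\gamma$ for the linearized problem, and $Z\ge(1-o(1))\Phi$ as $x\to0$.*

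*Proof.* (a) Set
$$Z(x)=\theta\min_y\Big\{W(y)+\frac{|x-y|^2}{2\varepsilon}\Big\}.$$
Only (2.1) needs proof. Let $y$ be a minimizer and $p=(x-y)/\varepsilon$. Then $p\in\partial^-W(y)$ and $\partial^-Z(x)\subset\{\theta p\}$. The maximizing disturbance has norm at least $c|p|$, so Lemma 1(a) gives
$$H_{\theta\gamma}(y,\theta p)\le-c(|y|^2+|p|^2).$$
For the original problem, $H_\gamma(y,p)\le0$ implies $|p|\le C(1+|y|)$, and hence $|x-y|\le C\varepsilon(1+|y|)$. By Assumption 1(3), the values of $g$ and $h$ at $x$ and $y$ differ by at most $C\varepsilon$. For the linearized problem they are equal.

Minimizing controls satisfy $|u|\le C|p|$, and $|x-y|=\varepsilon|p|$. Replacing $y$ by $x$ therefore changes the Hamiltonian by at most $C\varepsilon(|y|^2+|p|^2)$. It suffices to take $\varepsilon$ small.

(b) At every $x$ there is a supergradient $p$ with $H_\gamma(x,p)\le0$, namely a limit of gradients at points of differentiability. This inequality gives $c|x|^2\le C|p|(|x|+|p|)$. Hence $|p|\ge c|x|$, and $Z\ge c|x|^2$ by (3.1). Semiconcavity also gives
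$$\mathcal A_b^\delta Z(x)\le p\cdot b+K\delta|b|_1,\qquad |b|_1\le C(|x|+|u|+|w|).$$
Lemma 1(a) and Young's inequality yield the stated slack.

(c) The functions $Z_r=r^{-2}Z(r\,\cdot)$ are $K$-semiconcave, lie between $c|x|^2$ and $K|x|^2$, and are locally equi-Lipschitz. Infima and increasing limits preserve $K$-semiconcavity, so $\Phi$ is $K$-semiconcave. It is clearly homogeneous.

By equicontinuity, $\Phi$ is the lower relaxed limit of the $Z_r$, and $Z_r\ge\Phi-o(1)$ on the unit sphere. Since $0\in\operatorname{int}U$, we have $r^{-2}H_\gamma(rx,rp)\to H_\gamma^{\rm lin}(x,p)$ locally uniformly. Stability of viscosity supersolutions [4] completes the proof. ∎

**Lemma 3.** *Let $d\ge2$, $\delta_n\to0$ and $0\le\eta_n\to0$. Let $V_n$ be discrete storage functions on $\delta_n\mathbb Z^d$ at level $\gamma$ with slack $\eta_n$, and let $m_n=\inf_{x\ne0}V_n(x)$. Along a subsequence, $V_n-m_n$ converges, uniformly on bounded sets of nonzero nodes, to a locally Lipschitz storage function $W$ at level $\gamma$.*

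*Proof.* At a node $x\ne0$, choose $w$ so that $b=\pm(1+|x|)e_k$ and $|w|\le C(1+|x|)$. Then (2.4) gives
$$V_n(x\pm\delta_ne_k)-V_n(x)\le C\delta_n(1+|x|).$$
Since $d\ge2$, any two nonzero nodes $x,x'$ are joined by a lattice path of length at most $C|x-x'|$ that avoids the origin. Hence the $V_n$ are equi-Lipschitz on bounded sets of nonzero nodes.

For small $\varepsilon>0$, let $x$ minimize $V_n+\varepsilon|\cdot|^2$ over the nonzero nodes. If $|x|>\delta_n$, then (2.4) with $w=0$ gives
$$\eta_n\ge\ell(x)+\|u\|_R^2-\varepsilon(2x\cdot b+\delta_n|b|_1)\ge c|x|^2 .$$
Letting $\varepsilon\to0$, we see that $m_n$ is attained within distance $\delta_n+C\sqrt{\eta_n}$ of the origin. The Arzelà–Ascoli theorem now yields a locally Lipschitz limit $W\ge0$ with $W(0)=0$.

Away from the origin, (2.1) follows as in [5]. Let $\phi$ be smooth and let $W-\phi$ have a strict local minimum at $x\ne0$. Then $V_n-\phi$ has local minima at nodes $x_n\to x$. The associated controls converge along a subsequence. By monotonicity we may replace $V_n$ by $\phi$ in (2.4) and pass to the limit for each fixed $w$.

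The scheme imposes no inequality at the origin, so this point needs a separate argument. Since $H_\gamma(0,0)=0$, let $0\ne p\in\partial^-W(0)$. Choose $\Lambda$ with $\Lambda|p|>1+\operatorname{Lip}(W;B_1)$. For $\tau\in(0,1)$, choose $r<\tau$ such that $W(x)\ge p\cdot x-\tau|x|/2$ on $\bar B_r$. Put $\varepsilon=\tau r/4$ and consider
$$W(x)+\tau|x|-p\cdot x-\varepsilon\tanh(\Lambda\,p\cdot x/\varepsilon).$$
This function vanishes at $0$, is positive on $\partial B_r$, and is negative at small positive multiples of $p$. It therefore has an interior minimizer $x\ne0$. There $sp-\tau x/|x|\in\partial^-W(x)$ for some $s\in[1,1+\Lambda]$.

Letting $\tau\to0$ gives $H_\gamma(0,sp)\le0$ for some $s\ge1$. Since $U/s\subset U$, we conclude that $H_\gamma(0,p)\le s^{-2}H_\gamma(0,sp)\le0$. ∎

**Lemma 4.** *Let $0<r_0\le r$. Let $V_{\rm in},V_{\rm out}\ge0$ be grid functions with $V_{\rm in}(0)=0$. Suppose that, at level $\gamma$, $V_{\rm in}$ satisfies (2.4) for $0<|x|\le r$ and $V_{\rm out}$ satisfies it for $|x|>r_0$. Suppose also that*
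$$V_{\rm in}\le V_{\rm out}\ \text{ for }|x|\le r_0,\qquad V_{\rm out}\le V_{\rm in}\ \text{ for }r<|x|\le r+\delta .$$
*Define $V=\min\{V_{\rm in},V_{\rm out}\}$ for $|x|\le r$ and $V=V_{\rm out}$ elsewhere. Then $V$ is a discrete storage function at level $\gamma$. The same holds for the linearized problem.*

*Proof.* We have $V\le V_{\rm out}$ everywhere and $V\le V_{\rm in}$ for $|x|\le r+\delta$. At each nonzero node, $V$ equals one of the two functions that satisfies (2.4) there, and it does not exceed that function at the neighbors. Monotonicity gives the claim. ∎

Lemma 4 requires the outer function to lie below the inner one on a shell. A given storage function may be too large near the origin for this, so we must first lower it. Since $H_\gamma$ need not be convex in $p$, averages and maxima of storage functions are not available. Analogous uniting problems for control Lyapunov functions are treated in [3, 6]. Our construction uses the convexity of $H^{\rm lin}_\gamma$ in $x$, as in [2].

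**Lemma 5.** *Let $\theta>1$. Let $W$ be a semiconcave storage function at level $\gamma$. Let $\Phi$ be a homogeneous semiconcave storage function for the linearized problem at level $\theta\gamma$. Then there is a storage function $\widehat W$ at level $\theta^3\gamma$ with $\widehat W\le\theta^2\Phi$ near the origin.*

*Proof.* Put $W_0=\theta W$. Fix $c_0,K$ so that $W_0$ and $\Phi$ are $K$-semiconcave and at least $c_0|x|^2$. For $s\in(0,\frac12]$, define
$$W_{n+1}(x)=\min\big\{(1-s)W_n(y)+s\Phi(z):\ (1-s)y+sz=x\big\}.$$
Writing $y=x+se$ and $z=x-(1-s)e$, we see by induction that $W_n$ is $K$-semiconcave. Also $W_n(0)=0$, and $W_n\ge c_0|x|^2$ by convexity of the square. We need three further properties.

*Consecutive functions are comparable.* Minimizers satisfy $c_0((1-s)|y|^2+s|z|^2)\le K|x|^2$. Hence $|y|\le C|x|$ and $|x-y|=s|z-y|\le C\sqrt s\,|x|$. By (3.1),
$$W_{n+1}(x)\ge(1-s)W_n(y)\ge(1-C\sqrt s)W_n(x),$$
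where $C$ depends only on $c_0$ and $K$. Fix $s$ so that $W_{n+1}\ge\theta^{-1/2}W_n$ for all $n$.

*Eventually $W_n\le\theta\Phi$.* Let $\lambda_0=K/c_0$ and $\lambda_{n+1}^{-1}=(1-s)\lambda_n^{-1}+s$. The choice $y=\lambda_{n+1}x/\lambda_n$, $z=\lambda_{n+1}x$ shows by induction that $W_n\le\lambda_n\Phi$. Moreover $\lambda_n\to1$.

*Each $Z_n=\theta W_n$ satisfies (2.1) near the origin at level $\theta^2\gamma$.* By Lemma 1(b), $W_0$ satisfies the linearized inequality at level $\theta\gamma$ near the origin. Suppose that $W_n$ does. If $p\in\partial^-W_{n+1}(x)$ and $(y,z)$ is a minimizer, then $p\in\partial^-W_n(y)\cap\partial^-\Phi(z)$. For small $x$ it follows that
$$H^{\rm lin}_{\theta\gamma}(x,p)\le(1-s)H^{\rm lin}_{\theta\gamma}(y,p)+sH^{\rm lin}_{\theta\gamma}(z,p)\le0 .$$
So every $W_n$ satisfies the linearized inequality near the origin. By (3.1), the minimizing control $-\frac12R^{-1}g_0^\top p$ lies in $U$ for small $x$. Lemma 1(b) gives the assertion.

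We now construct, by induction, continuous storage functions $\widehat W_n$ at the fixed level $\theta^3\gamma$ that equal $Z_n$ near the origin. Start with $\widehat W_0=Z_0=\theta^2W$.

Given $\widehat W_n$, choose $r$ so that, on $\bar B_r$, we have $\widehat W_n=Z_n$ and $Z_{n+1}$ satisfies (2.1) at level $\theta^2\gamma$. For $\varepsilon>0$, take $\varphi\in C^1(\mathbb R)$ with $\varphi(a)=a$ near $0$, $1\le\varphi'\le\theta$, and $\varphi(a)\ge\theta a-\varepsilon$. By Lemma 1(a), $\varphi(Z_{n+1})$ satisfies (2.1) in $B_r$ at level $\theta^3\gamma$. For small $\varepsilon$,
$$\varphi(Z_{n+1})\ge\theta^{1/2}Z_n-\varepsilon>\widehat W_n+\varepsilon\quad\text{on }\partial B_r .$$
Set $\widehat W_{n+1}=\min\{\varphi(Z_{n+1}),\widehat W_n+\varepsilon\}$ in $B_r$, and $\widehat W_{n+1}=\widehat W_n+\varepsilon$ elsewhere. A minimum of supersolutions is a supersolution, and $\widehat W_{n+1}=Z_{n+1}$ near the origin.

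Finally, take $\widehat W=\widehat W_n$ for an $n$ with $\lambda_n\le\theta$. ∎

*Proof of Theorem 3.1.* Let $\theta>1$ be arbitrary.

(b) For $\gamma>\gamma^*$, Lemma 2(a) provides a semiconcave storage function $Z$ at level $\gamma$. By Lemma 2(b), $\theta Z$ is a discrete storage function at level $\theta\gamma$ with slack $C\delta^2$, which is at most $\eta(\delta)$ for small $\delta$. Hence $\limsup\gamma^{\delta,\eta(\delta)}\le\gamma^*$. Lemma 3 gives $\liminf\gamma^{\delta,\eta(\delta)}\ge\gamma^*$.

(a) *Lower bound.* Let $\gamma>\liminf\gamma^\delta$, and take $V_n,m_n,W$ as in Lemma 3 with zero slack. Then $\gamma\ge\gamma^*$.

Lemma 2(a) and (c) give a homogeneous semiconcave storage function $\Phi$ for the linearized problem at level $\theta\gamma$, with $\Phi<\theta^2W$ on all small spheres $|x|=r$. Fix such an $r$, so small that by Lemma 1(b) the function $V_{\rm in}=\theta^3V_n$ satisfies the linearized inequality (2.4) at level $\theta^3\gamma$ for $0<|x|\le r$. By Lemma 2(b),
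$$V_{\rm out}=\theta\Phi+a_n,\qquad a_n=\max_{|x|\le M\delta_n}V_{\rm in}=\theta^3m_n+o(1),$$
satisfies it for $|x|>M\delta_n$, where we take $M\ge1$. For large $n$ and $r<|x|\le r+\delta_n$,
$$V_{\rm in}-a_n=\theta^3W+o(1)>\theta\Phi .$$
Lemma 4 yields a discrete storage function of quadratic growth for the linearized problem. Rescaling to $\mathbb Z^d$ gives $\gamma_{\rm lat}\le\theta^3\gamma$. Thus $\liminf\gamma^\delta\ge\max\{\gamma^*,\gamma_{\rm lat}\}$.

*Upper bound.* Let $\gamma>\max\{\gamma^*,\gamma_{\rm lat}\}$, and let $v$ be as in Definition 3 at level $\gamma$. The function
$$\underline v(x)=\liminf_{\delta\to0,\ \delta z\to x}\delta^2v(z)$$
is lower semicontinuous and homogeneous, with $0\le\underline v\le C|x|^2$.

It is a storage function for the linearized problem at level $\gamma$. For $x\ne0$ this follows by the test function argument in Lemma 3. The controls in that argument remain bounded, because the choice $w=0$ gives $\|u\|_R^2\le C(1+|u|)$. At the origin the only subgradient is zero.

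Lemma 2(a) gives a homogeneous semiconcave storage function $\Phi\le\theta\underline v$ for the linearized problem at level $\theta\gamma$. By compactness of the unit sphere,
$$\theta v(z)\ge(1-o(1))\Phi(z)\quad\text{as }|z|\to\infty.\tag{3.2}$$

Since $\gamma>\gamma^*$, the original problem has a semiconcave storage function at level $\gamma$. Lemma 5 followed by Lemma 2(a) gives a semiconcave storage function $Z$ at level $\theta^4\gamma$, with $Z\le\theta^3\Phi$ near the origin. Take $M$ from Lemma 2(b) and set
$$V_{\rm in}=\theta^6\delta^2v(\cdot/\delta),\qquad V_{\rm out}=\theta Z+a\delta^2,\qquad a=\theta^6\max_{|z|\le M}v(z).$$
By (3.2) there is $N\ge M$ such that $\theta^6v\ge\theta^4\Phi+a$ for $|z|>N$.

For small $\delta$, the finitely many rescaled controls $\delta u(z)$, $0<|z|\le N$, lie in $U$. By Lemma 1(b), $V_{\rm in}$ then satisfies (2.4) for the original problem at level $\theta^6\gamma$ for $0<|x|\le N\delta$. Lemma 4, with $r_0=M\delta$ and $r=N\delta$, gives $\gamma^\delta\le\theta^6\gamma$ for all small $\delta$. ∎

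## 4. Comparison of the lattice and Riccati levels

We use the strict bounded real lemma [15] in the following form. If $S_\gamma>0$, then (2.2) has a solution $\Pi>0$ if and only if $A$ is Hurwitz and
$$\sup_{\omega\in\mathbb R}\big\|Q^{1/2}(i\omega-A)^{-1}S_\gamma^{1/2}\big\|<1.\tag{4.1}$$

**Theorem 4.1.** *Let Assumption 1 hold, with $d\ge1$. Suppose that $\gamma_{\rm lin}<\infty$ and $S_{\gamma_{\rm lin}}>0$.*

*(a) We have $\gamma_{\rm lat}>\gamma_{\rm lin}$. Moreover, there are $\gamma_1>\gamma_{\rm lin}$, $N$ and $\delta_0>0$ such that, for $\gamma\le\gamma_1$ and $\delta\le\delta_0$, no real grid function satisfies (2.4) with zero slack at all nodes $0<|x|\le N\delta$.*

*(b) Suppose in addition that for $\gamma=\gamma_{\rm lin}$ the supremum in (4.1) is attained at some $\omega\ne0$. Then, for every $C_0\ge0$, the same nonexistence holds with slack $C_0\delta^2$. Here $\gamma_1,N,\delta_0$ depend on $C_0$.*

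The idea is that at the level $\gamma_{\rm lin}$ the disturbance can sustain a large periodic or constant trajectory at zero net cost. The numerical diffusion around that trajectory adds a positive state cost.

*Proof.* Put $C_0=0$ in case (a). We show that, for some $\gamma>\gamma_{\rm lin}$ and some $N$, no function $v$ on $\mathbb Z^d$ satisfies the linearized inequality with slack $C_0$ at all nodes $0<|z|\le N$. All assertions then follow from scaling and Lemma 1(b).

Suppose that $v$ is such a function. We keep $\gamma$ in a small interval to the right of $\gamma_{\rm lin}$ on which $S_\gamma$ is uniformly positive definite. The values of $N$ and $\gamma$ are fixed at the end, independently of $v$. Write $S=S_{\gamma_{\rm lin}}$.

*Step 1: elimination of the control.* For all $a$ and $u$,
$$\|a-g_0u\|^2_{(S_\gamma+g_0R^{-1}g_0^\top)^{-1}}\le\|a\|^2_{S_\gamma^{-1}}+\|u\|_R^2.\tag{4.2}$$
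This follows from $\|a\|^2_{G^{-1}}=\max_p(2p\cdot a-p^\top Gp)$ for $G>0$. The left side of (4.2) is the least value of $\gamma^2\|w\|_P^2$ subject to $g_0u+h_0w=a$. Hence
$$\mathcal A_bv(z)+z^\top Qz-\|b-Az\|^2_{S_\gamma^{-1}}\le C_0\qquad\text{for all }b\in\mathbb R^d,\quad 0<|z|\le N.\tag{4.3}$$
The choice $b=\pm|z|e_k$ gives
$$v(z\pm e_k)-v(z)\le C|z|.\tag{4.4}$$

*Step 2: a critical trajectory.* By the bounded real lemma and continuity, $A$ is Hurwitz and the supremum in (4.1) equals $1$ at $\gamma_{\rm lin}$. It is attained at some $\omega\ge0$, which we take positive in case (b). Thus
$$\xi^*Q\xi\le\|(i\nu-A)\xi\|^2_{S^{-1}}\qquad(\nu\in\mathbb R,\ \xi\in\mathbb C^d),\tag{4.5}$$
with equality for $\nu=\omega$ and some $\xi\ne0$, which we now fix.

If $\omega=0$, we take $\xi$ real. If $\omega>0$, then $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are linearly independent. Otherwise $\xi$ could be taken real, and $\xi^\top Q\xi=\omega^2\|\xi\|^2_{S^{-1}}+\|A\xi\|^2_{S^{-1}}$ would contradict (4.5) at $\nu=0$.

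Let $\bar x(t)=\rho\operatorname{Re}(e^{i\omega t}\xi)$, with $\rho$ large. The time $t$ ranges over a circle of length $2\pi/\omega$, or of length $1$ if $\omega=0$. In the latter case, choose $\rho$ so that one coordinate of $\bar x$ lies in $\mathbb Z+\frac12$. Put
$$\mathcal L(x,b)=x^\top Qx-\|b-Ax\|^2_{S^{-1}}.$$
Then $\mathcal L(\bar x,\dot{\bar x})$ has mean zero.

For $z\in\mathbb Z^d$, set
$$y=z-\bar x(t),\qquad b=\dot{\bar x}(t)+Ay,$$
and let $\mathcal T=\{(t,z):|y|\le\beta\rho\}$. Put $s=\rho$ if $\omega>0$, and $s=1$ if $\omega=0$. For a small fixed $\beta>0$, we have on $\mathcal T$
$$z\ne0,\qquad cs\le|b|\le C(s+|y|).\tag{4.6}$$
The lower bound uses $|\dot{\bar x}|\ge c\rho$ if $\omega>0$, and $|y|\ge\frac12$ if $\omega=0$. All constants here and below are independent of $\rho$.

*Step 3: a test function.* Let $\Sigma>0$ solve $A^\top\Sigma+\Sigma A=-Q$. Put $\Psi=y^\top\Sigma y$ and $\mathcal D=\partial_t+\mathcal A_b$. Then
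$$\mathcal D\Psi=-y^\top Qy+\sigma(b),\qquad\sigma(b)=\sum_k\Sigma_{kk}|b_k|.$$
By the upper bound in (4.6) and Young's inequality,
$$\begin{aligned}\mathcal D\Psi^2&=2\Psi\,\mathcal D\Psi+\sum_{k,\pm}b_k^\pm\big(\Psi(y\pm e_k)-\Psi(y)\big)^2\\&\le-c|y|^4+C(s+|y|)(1+|y|^2)\le Cs^2.\end{aligned}\tag{4.7}$$

Let $\zeta$ and $\mu$ be periodic solutions of
$$\dot\zeta=-A^\top\zeta-2Q\bar x,\qquad\dot\mu=-\mathcal L(\bar x,\dot{\bar x}),$$
with $|\zeta|\le C\rho$ and $|\mu|\le C\rho^2$. They exist because $A$ is Hurwitz and the last right side has mean zero. Define
$$\psi(t,z)=\mu+\zeta\cdot y+\Psi-\frac\varepsilon s\Psi^2 .$$
We have $\mathcal D(\zeta\cdot y)=-2\bar x^\top Qy$. Since $b-Az=\dot{\bar x}-A\bar x$, we also have
$$\mathcal L(z,b)=\mathcal L(\bar x,\dot{\bar x})+2\bar x^\top Qy+y^\top Qy.$$
For a small fixed $\varepsilon>0$, (4.6) and (4.7) therefore give
$$\mathcal D\psi+\mathcal L(z,b)=\sigma(b)-\frac\varepsilon s\mathcal D\Psi^2\ge c_1s\quad\text{on }\mathcal T,\tag{4.8}$$
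with $c_1>0$.

*Step 4: the contradiction.* Take $N=C\rho$ so large that any two nodes of $\mathcal T$ are joined by a path of at most $C\rho$ steps in $0<|z|\le N$. This is possible also for $d=1$, where $\omega=0$ and these nodes form an interval. By (4.4), the oscillation of $v-\mu-\zeta\cdot y-\Psi$ on $\mathcal T$ is at most $C\rho^2$.

The remaining term $\varepsilon\Psi^2/s$ of $v-\psi$ is bounded at a node nearest to $\bar x(t)$. It is at least $c\rho^3$ where $|y|\ge\beta\rho-1$. For large $\rho$, the minimum of $v-\psi$ over the compact set $\mathcal T$ is thus attained where $|y|<\beta\rho-1$.

At that point $\partial_t\psi=0$ and $\mathcal A_bv\ge\mathcal A_b\psi$. Combining (4.3) and (4.8) gives
$$c_1s\le C_0+C(\gamma-\gamma_{\rm lin})\rho^2 .$$
Fix $\rho$ so large that also $C_0<c_1s/2$. This fixes $N$. Taking $\gamma$ sufficiently close to $\gamma_{\rm lin}$ gives a contradiction. ∎

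**Remark 2.** Consider a linear-quadratic problem with $g=0$, $A$ Hurwitz, $Q>0$, and $h$ constant of rank $d$. Then $\gamma_{\rm lin}$ is the $\mathcal H_\infty$ norm of the plant, and $\gamma^*\le\gamma_{\rm lin}$ by (2.2). By scaling, $\gamma^\delta$ does not depend on $\delta$. Theorem 4.1(a) shows that the scheme overestimates the norm of *every* such plant on *every* mesh.

If the norm is attained at a nonzero frequency, part (b) shows that the condition $\eta/\delta^2\to\infty$ in Theorem 3.1(b) is necessary. An example is $A=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}$ with $h=Q=P=I$.

A dominant control removes the obstruction.

**Theorem 4.2.** *Let Assumption 1 hold, with $d\ge1$. If $S_\gamma<0$, then $\gamma_{\rm lat}\le\gamma$.*

*Proof.* Given $p$, put $u=-\frac12R^{-1}g_0^\top p$ and $w_p=\frac1{2\gamma^2}P^{-1}h_0^\top p$. For the linearized data,
$$p\cdot b+L_\gamma=p\cdot Az+z^\top Qz+\tfrac14p^\top S_\gamma p-\gamma^2\|w-w_p\|_P^2,$$
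and $|b|_1\le C(|z|+|p|+|w-w_p|)$. Since $S_\gamma<0$, there are $\varepsilon\in(0,1)$ and $\Lambda>0$ such that $v$ satisfies (2.4) at $z$ whenever, for some $p$,
$$|p|\ge\Lambda|z|\quad\text{and}\quad\mathcal A_bv(z)\le p\cdot b+\varepsilon|p|\,|b|_1\ \text{ for all }b.\tag{4.9}$$

Put $r_0=1/\varepsilon$ and $r=\sqrt d\,r_0$, and define
$$V_{\rm in}=\Lambda'\big(1-\varepsilon^{|z|_1}\big),\qquad V_{\rm out}=\Lambda|z|^2+\max_{|z'|\le r_0}V_{\rm in}(z').$$
The function $V_{\rm out}$ satisfies (4.9) for $|z|>r_0$, with $p=2\Lambda z$.

At $z\neq0$, a step toward the origin lowers $V_{\rm in}$ by $\Delta=\Lambda'(1-\varepsilon)\varepsilon^{|z|_1-1}$, and any other step raises it by $\varepsilon\Delta$. For large $\Lambda'$, therefore, $V_{\rm in}$ satisfies (4.9) for $0<|z|\le r$, with $p_k=\Delta\operatorname{sign}z_k$.

If $|z|>r$ and $|z'|\le r_0$, then $|z|_1>|z'|_1$. Hence, for large $\Lambda'$, we also have $V_{\rm in}\ge V_{\rm out}$ on $r<|z|\le r+1$. Lemma 4 completes the proof. ∎

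In the tests of [11], control and disturbance enter through the sum $u+w$. For such matched problems, under our rank condition, stability of $A$ decides which case occurs.

**Theorem 4.3.** *Let Assumption 1 hold, with $d\ge2$, $g_0=h_0$, and $R=\alpha P$ for some $\alpha>0$. If $A$ is Hurwitz, then $\gamma_{\rm lat}>\gamma_{\rm lin}$. If $A$ is not Hurwitz, then $\gamma^\delta\to\gamma^*$.*

*Proof.* Here $S_\gamma=(\gamma^{-2}-\alpha^{-1})h_0P^{-1}h_0^\top$. If $A$ is Hurwitz, then (2.2) is solvable at $\gamma=\sqrt\alpha$, and hence slightly below. Thus $S_{\gamma_{\rm lin}}>0$, and Theorem 4.1 applies.

In either case $\gamma_{\rm lat}\le\sqrt\alpha$, by Theorem 4.2. Suppose that $\gamma^*<\sqrt\alpha$. Lemma 2 then gives a semiconcave storage function $\Phi$ for the linearized problem, with $c|x|^2\le\Phi\le K|x|^2$, at a level where $S_\gamma\ge0$. At every $x$, some supergradient $p$ satisfies $p\cdot Ax\le-x^\top Qx$. So $\Phi$ decays exponentially along $\dot x=Ax$, and $A$ is Hurwitz.

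If $A$ is not Hurwitz, we therefore have $\gamma^*\ge\sqrt\alpha\ge\gamma_{\rm lat}$. Theorem 3.1(a) gives the claim. ∎

## 5. Examples

### 5.1. Test 1: 1D equation

Let $\dot y=-y+w$, $\ell(x)=x^2$ and $P=1$. Then $\gamma^*=1$. Indeed, $x^2$ is a storage function at this level, while $H_\gamma(x,p)>0$ for $x\ne0$ if $\gamma<1$. We claim that
$$\gamma^\delta=3/\sqrt8\approx1.0607\qquad\text{for every }\delta>0.$$

By scaling and symmetry, it suffices to take $\delta=1$ and the nodes $k\ge1$. Put $p_k=V(k)-V(k-1)$. In terms of $b=w-k$, inequality (2.4) reads
$$b^+p_{k+1}-b^-p_k+k^2-\gamma^2(b+k)^2\le0\quad\text{for all }b\in\mathbb R.$$
The case $b=0$ forces $\gamma\ge1$. With $\tau=\sqrt{1-\gamma^{-2}}$, the cases $b>0$ and $b<0$ are equivalent to
$$p_{k+1}\le2\gamma^2k(1+\tau)\qquad\text{and}\qquad p_k\ge2\gamma^2k(1-\tau),$$
respectively. These bounds are compatible exactly when $\tau\ge1/(2k+1)$ for all $k\ge1$, that is, when $\gamma^2\ge9/8$. The $p_k$ are then positive, so $V\ge0$. The threshold is set by the single edge between $\delta$ and $2\delta$.

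The 1D test in [11] is unstable and matched. By Theorem 4.2, it has no such gap.

### 5.2. Test 2: Damped oscillator

For $0<\kappa\le1$, consider
$$\dot y=\begin{pmatrix}0&1\\-1&-\kappa\end{pmatrix}y+e_2u+hw,\qquad-1\le u\le1,$$
with $\ell(x)=|x|^2$, $R=\kappa^{-3}$ and $P=I$. We allow $h=I$, which satisfies Assumption 1, and also the scalar matched disturbance $h=e_2$, which does not. In both cases
$$\gamma^*\le\frac{2\sqrt3}\kappa,\qquad\gamma^\delta\ge\frac1{\sqrt{3\kappa^3}}\quad\text{for every }\delta>0.\tag{5.1}$$
Thus $\gamma^\delta/\gamma^*\ge1/(6\sqrt\kappa)$, which is unbounded as $\kappa\to0$.

For the first bound, take $u=0$ and apply the bounded real lemma with
$$\|(i\omega-A)^{-1}\|^2\le\frac{3(1+\omega^2)}{(1-\omega^2)^2+\kappa^2\omega^2}\le\frac{12}{\kappa^2}.$$
The last inequality is checked separately for $\omega^2\ge\frac13$ and $\omega^2<\frac13$.

For the second bound, suppose that a discrete storage function exists at a level with $\nu:=\gamma^{-2}-\kappa^3>2\kappa^3$. Rescale it to a function $v\ge0$ on $\mathbb Z^2$. Let $a(z)=\kappa z_2$ at $z=\pm e_2$, and $a(z)=0$ elsewhere. Against the control $u$, let the disturbance act with $a-u$ in the second component. The scalar form of (4.2) gives
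$$\mathcal A_bv(z)+|z|^2\le\kappa^2/\nu\quad(z\ne0),\qquad b=(z_2,\,-z_1-\kappa z_2+a).\tag{5.2}$$

At the four neighbors of the origin, $b$ is perpendicular to $z$. Hence $\mathcal A_b$ involves only nonzero nodes. Moreover, $|b|_1\ge1$ and $z\cdot b\ge-\kappa|z|^2$ for all $z\ne0$. The function $\phi=|z|^2/(2\kappa)$ therefore satisfies
$$\mathcal A_b\phi+|z|^2\ge\frac1{2\kappa}>\frac{\kappa^2}\nu .$$

Let $\Psi=z^\top\Sigma z$, where $A^\top\Sigma+\Sigma A=-I$. The computation (4.7), with $\bar x=0$ and $s=1$, gives $\mathcal A_b\Psi^2\le C$. The two modified nodes only affect the constant. For $\varepsilon>0$, the function $v-\phi+\varepsilon\Psi^2$ attains its minimum over the nonzero nodes. At a minimizer,
$$\mathcal A_bv+|z|^2\ge\frac1{2\kappa}-C\varepsilon .$$
For small $\varepsilon$ this contradicts (5.2), which proves (5.1).

## Concluding remarks

Near the equilibrium, refining the upwind grid only rescales the same lattice problem. Under Assumption 1 and for $d\ge2$, the level of that problem is the only obstruction to convergence of the computed attenuation level. Agreement between several meshes is therefore not evidence that the level is accurate. Relaxing the discrete inequality by $\eta=\delta$, for instance, removes the obstruction.

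The limit formula is proved only for disturbance matrices of full rank, although Test 2 shows that the gap also occurs for a scalar disturbance. We have not decided when $\gamma_{\rm lat}>\gamma_{\rm lin}$ if $S_{\gamma_{\rm lin}}$ is indefinite. Discounted and second-order equations are not treated. In particular, we make no claim about the values reported in [11] for the Lorenz and Van der Pol systems.
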